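# Testing and repair under a constant rate of unobserved exogenous actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic agent is usually allowed to assume that its environment keeps still while it tests and repairs a device. We remove this assumption for domains with a finite transition diagram. Let $L(k)$ be the length of the shortest conditional plan that succeeds although unobserved exogenous actions may disturb any $k$ of its steps. The agent knows $k$, and $L(k)=\infty$ if there is no such plan. We prove that either $L(k)=O(k)$, so that a constant fraction of the steps may be disturbed, or $L(k)=\Omega(k^{1+\delta})$ for some $\delta>0$. Deciding which case holds is EXPTIME-complete for explicit diagrams and 2EXPTIME-complete for descriptions in the action language $\mathcal{AL}$. In the first case the decision procedure also yields the plans. For deterministic domains we show in addition that plan existence for one given $k$ (in unary for explicit diagrams) has the same complexity with and without sensing.

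## 1 Introduction

Balduccini and Gelfond (2003) describe an agent that explains a malfunction by exogenous actions it failed to observe, tests the suspected components, and repairs them. Their algorithms rest on two assumptions: every component can be tested directly, and nothing exogenous happens during testing and repair. The second assumption is hard to defend, since the environment that broke the device is still there. It can spoil a repair or corrupt a reading without being noticed.

We drop both assumptions and keep the following ones.

1. The domain is a finite transition diagram, which the agent knows.
2. After each step the agent correctly observes a fixed set of fluents.
3. Exogenous actions may accompany any step, and the agent knows only a bound $k$ on the number of disturbed steps.

An unreliable sensor fits this setting: its display is an observable fluent that exogenous actions can affect.

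How long must the agent work, as a function of $k$? If $O(k)$ steps suffice, it can withstand disturbances that arrive at a small constant rate. Otherwise the fraction of disturbed steps that it can withstand tends to zero. A small change to the device can turn one case into the other.

**Example 1.** A component $c$ is broken, and the agent has a tool, initially cold. The action $repair$ heats the tool and, unless the step is disturbed, fixes $c$. The action $cool$ makes the tool cold unless the step is disturbed. Performing $repair$ with a hot tool ruins the device. The goal is to fix $c$ without ruining the device.

If nothing is observable, the agent needs $k+1$ repairs, with $k+1$ coolings between any two of them. This takes $(k+1)^2$ steps. If it has a thermometer, it cools only until the tool is cold, and $3k+1$ steps suffice.

For each fixed $k$ the problem is a finite game. The question about rates concerns infinitely many such games. The environment can let progress accumulate for any length of time and then destroy part of it, so no single time scale is enough to analyze them. Closely related quantitative questions about games with imperfect information are undecidable (Degorre et al. 2010).

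The results of this paper are as follows.

- We prove a dichotomy for every finite domain. The shortest plans have length $O(k)$, or else length $\Omega(k^{1+\delta})$, possibly infinite. Growth such as $k\log k$ never occurs.
- We give an algorithm that decides between the two cases and constructs the plans in the first. We also prove a matching complexity lower bound.
- Balduccini and Gelfond ask whether knowledge-producing actions must complicate diagnostic reasoning. We answer a computational version of this question: in deterministic domains, sensing does not raise the complexity of plan existence for one given $k$ (in unary if the diagram is explicit).

Sections 2 and 3 define the model and state the main theorems. Section 4 presents the decision procedure, and Section 5 extracts plans from it. Sections 6 and 7 discuss related and further work. Section 8 contains the proofs.

## 2 Modeling the domain

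A *transition diagram* $T$ is a finite directed graph. Its states are complete and consistent sets of fluent literals, and its arcs $\langle\sigma,a,\sigma'\rangle$ are labeled by sets of elementary actions. The elementary actions are divided into the agent's actions $A_s$ and the exogenous actions $A_e$. We call $T$ *deterministic* if $\sigma$ and $a$ determine $\sigma'$. Determinism is assumed only where stated.

The diagram is either listed explicitly or given by a description in $\mathcal{AL}$ (Baral and Gelfond 2000), with the syntax and semantics used by Balduccini and Gelfond. Such a description consists of dynamic causal laws, static causal laws and executability conditions. Its arcs can be listed in exponential time.

**Definition 1.** A *task* consists of a transition diagram $T$, a set $O$ of observable fluents, a nonempty list $\mathcal A$ of subsets of $A_s$, a set $I$ of initial states, and a nonempty list $G_1,\dots,G_s$ of goal sets of states.

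With an $\mathcal{AL}$ description, $I$ is given by a set of literals and the goals by formulas. The set $I$ represents the agent's uncertainty when it starts work. A repair task has one goal. A diagnostic task has one goal for each possible verdict, for instance for each fault that may have caused a symptom, recorded in fluents that no action changes. A knowledge-producing action is an ordinary action that affects a fluent of $O$.

In one step from a state $\sigma$, the agent chooses $a\in\mathcal A$. This action is *executable* if $T$ has an arc from $\sigma$ labeled $a$. The environment then chooses an arc $\langle\sigma,a\cup e,\sigma'\rangle$ with $e\subseteq A_e$. The step is *disturbed* if $e\neq\emptyset$. The agent sees only the values of $O$ in $\sigma'$.

We count disturbed steps. Counting occurrences of exogenous actions would change $k$ by a factor of at most $|A_e|$.

## 3 Basic definitions

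A *plan* maps each sequence of observations to an action of $\mathcal A$ or to a verdict $i\in\{1,\dots,s\}$. A verdict ends the execution.

**Definition 2.** A plan is *$k$-tolerant with length $t$* if the following holds on every trajectory from $I$ that follows the plan and has at most $k$ disturbed steps. Every chosen action is executable, and after at most $t$ steps the plan gives a verdict $i$ in a state of $G_i$. We write $L(k)$ for the least length of a $k$-tolerant plan, and put $L(k)=\infty$ if there is none.

**Theorem 1.** There are computable numbers $B=2^{O(m^3)}$ and $D=2^{O(m^2)}$ such that every task with $m$ states satisfies exactly one of the following:

1. $L(k)\le B(k+1)$ for all $k\ge0$;
2. $L(k)\ge\frac12k^{1+1/D}$ for all $k\ge2^D$.

In the first case we say that the task *tolerates a constant rate*. Thus a single sufficiently short plan, for a single large $k$, implies that there are plans of linear length for every $k$.

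**Theorem 2.** Deciding whether a task tolerates a constant rate is EXPTIME-complete for explicit diagrams and 2EXPTIME-complete for $\mathcal{AL}$ descriptions. Both lower bounds hold for deterministic diagrams.

The first case also protects against random disturbances. Suppose that each step is disturbed with probability at most $p$, whatever happened before. The plan for $k$ fails only if $k+1$ of its first $B(k+1)$ steps are disturbed. By the union bound, this has probability at most $(\mathrm eBp)^{k+1}$. For fixed $p<1/(\mathrm eB)$, failure probability $\eta$ is therefore achieved in $O(\log(1/\eta))$ steps.

**Theorem 3.** For deterministic diagrams, deciding whether $L(k)<\infty$ is PSPACE-complete if the diagram is explicit and $k$ is in unary. It is EXPSPACE-complete if the diagram is given in $\mathcal{AL}$ and $k$ is in binary. Both lower bounds hold with $O=\emptyset$.

## 4 Computing certificates

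The agent need only remember, for each state, the least number of disturbances that explains being in that state. We study this bookkeeping in a form that permits induction.

### 4.1 Cost games

**Definition 3.** A *cost game* $\mathcal G$ has a finite set of positions. Each position $q$ has a finite set $H_q$ of *hypotheses* and a finite nonempty set of actions. Each action has a finite nonempty set of *moves*. A move $e$ leads from $q$ to some position $q'$ and carries a matrix
$$M_e:H_q\times H_{q'}\to\{0,1,\infty\}.$$
Every hypothesis has a *color*, and $M_e(s,s')$ is finite only if $s$ and $s'$ have the same color.

The agent chooses actions, and the environment chooses their moves. A *play* is a finite sequence $w$ of consecutive moves.

The *excess* of a set of hypotheses is its size minus the number of colors in it. Passing to a subset cannot increase the excess. The excess of a game is the largest excess of a set $H_q$.

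A *cost vector* at $q$ is a function $x:H_q\to[0,\infty]$. A move changes it to
$$(xe)(s')=\min_s\,\bigl(x(s)+M_e(s,s')\bigr),$$
and $xw$ is defined by iteration. A *path* along $w$ is a sequence of hypotheses, one at each position of the play, joined by finite matrix entries.

We write $[x<\theta]$ for $\{s:x(s)<\theta\}$. For $S\subseteq H_q$, the vector $0_S$ is $0$ on $S$ and $\infty$ elsewhere, and $Sw=[0_Sw<\infty]$. The finite entries of $0_Sw$ are integers no larger than $|w|$.

A *situation* is a pair $(q,S)$ with $S\subseteq H_q$. We usually leave $q$ implicit. A *target* is a set $X$ of situations closed under taking subsets at the same position.

**Definition 4.** The agent *forces $X$ from $S$ at level $v$ within $t$ moves* if it has a strategy that always stops after a play $w$ with $|w|\le t$ and $[0_Sw<v]\in X$. We write $Lin(\mathcal G,X)$ for the set of situations from which, for some constant $b$, it forces $X$ at every integer level $v\ge1$ within $bv$ moves.

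The set $Lin(\mathcal G,X)$ is a target, and it is monotone in $X$.

### 4.2 The refined game

Fix a game with at most $n$ positions and at most $\mu$ hypotheses at each position. Put $N=n4^\mu$.

A *triple* consists of a position $q$ and sets $U\subseteq V\subseteq R\subseteq H_q$. There are at most $N$ triples. A triple $\tau=(U,V,R)$ is *valid at unit $g$* for a cost vector $y$ if
$$y\ge g\text{ outside }U,\qquad y\ge2g\text{ outside }V,\qquad y=\infty\text{ outside }R .$$
In that case $\tau w=(Uw,Vw,Rw)$ is valid at unit $g$ for $yw$. A triple is *split* if some color occurs both in $U$ and in $R\setminus U$.

The *refined game* $\mathcal G'$ has the triples as its positions.

- A triple that is not split has no hypotheses, and its only move is a loop.
- A split triple $\tau=(U,V,R)$ has $V$ as its set of hypotheses. The new color of a hypothesis is its old color together with a bit telling whether it lies in $U$. The actions and moves are those of $\mathcal G$, and the move $e$ leads to $\tau e$. Matrix entries between hypotheses of the same new color are taken from $M_e$. All other entries are $\infty$.

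**Lemma 1.** If $\mathcal G$ has excess at most $r$ and has a split triple, then $r\ge1$ and $\mathcal G'$ has excess at most $r-1$.

*Proof.* Refining the colors of $R$ by membership in $U$ creates at least one more color. Restricting to $V\subseteq R$ does not increase the excess. ∎

A set $Y$ of triples determines a target $\widehat Y$ of $\mathcal G'$. For $\tau=(U,V,R)$, the situation $(\tau,S)$ belongs to $\widehat Y$ in either of two cases:

- $\tau$ is not split and $\tau\in Y$;
- $\tau$ is split, and $Y$ contains a triple $(U',V',R)$ at the same position with $U\cap S\subseteq U'$ and $U\cup S\subseteq V'$.

Let $Attr(Y)$ be the union of the sequence given by $Y_0=Y$ and
$$Y_{i+1}=Y_i\cup\{\tau=(U,V,R)\text{ split}:(\tau,V)\in Lin(\mathcal G',\widehat{Y_i})\}.$$
The sequence is constant from $Y_N$ on.

### 4.3 Certificates

Let $X$ be a target and $\mathcal M$ a set of situations. Let $\mathcal Z$ be a set of pairs $(U,R)$, where $U\subseteq R$ are at one position and $U\in X$. A triple $(U,V,R)$ is an *outcome* if at least one of the following holds:

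- **(o1)** $R\in X$;
- **(o2)** the triple is not split, $U\in X$, and $R\in\mathcal M$;
- **(o3)** $V\subseteq U'$ for some $(U',R)\in\mathcal Z$.

We write $Out$ for the set of outcomes. Informally, (o1) means that the work is finished. Outcome (o2) means that whole colors have become more expensive, which is a gain that cannot be lost. Outcome (o3) means that a gain which can still be lost has doubled.

**Definition 5.** The pair $(\mathcal M,\mathcal Z)$ is a *certificate* for $X$ if:

- **(c1)** From each $R\in\mathcal M$ the agent can force a play $w$ such that either $Rw\in X$, or $[0_Rw<1]\subseteq U$ for some $(U,Rw)\in\mathcal Z$.
- **(c2)** For each $(U,R)\in\mathcal Z$, the triple $(U,R,R)$ belongs to $Attr(Out)$.

Condition (c1) is an ordinary reachability game on the pairs $([0_Rw<1],Rw)$. If the agent wins it, it wins within $N$ moves.

Both conditions are monotone in $\mathcal M$ and $\mathcal Z$. Hence there is a greatest certificate. It is found by starting with all candidates and repeatedly deleting those that violate a condition.

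```
function Linear(G, X)
  Input:  a cost game G and a target X.
  Output: Lin(G, X).
  repeat
    compute the greatest certificate (M, Z) for X,
      using Linear on the refined game G' to compute Attr;
    add to X all subsets of members of M;
  until X does not change;
  return X.
```

**Theorem 4.** Let $\mathcal G$ have at most $n$ positions, at most $\mu$ hypotheses at each position, and excess at most $r$. Put $N=n4^\mu$ and
$$B=4N^3B',\qquad D=10D'+(6N+21)(N+1)+2 .$$
Here $B',D'$ are the corresponding numbers for the parameters $N,\mu,r-1$, and $B'=D'=1$ if $r=0$. Then the following hold for every target $X$.

**(a)** From each situation of $Lin(\mathcal G,X)$, the agent forces $X$ at every level $v$ within $Bv$ moves.

**(b)** Let $K\ge2$ and $u\ge K^D$ be integers. If the agent forces $X$ from $S$ at level $u$ within $Ku$ moves, then $S\in Lin(\mathcal G,X)$.

**(c)** $Linear(\mathcal G,X)$ returns $Lin(\mathcal G,X)$.

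## 5 Finding a plan

A certificate does not mention the level $v$. The following procedure turns it into a strategy for any $v$. It works in rounds and keeps an account for each pair $(U,R)$. Within a round, validity refers to costs measured from the start of that round.

```
procedure Run(R, v)
  Input:  a situation R in M, and a level v.
  Effect: forces X from R at level v.
  set all accounts to 0;
round:
  play the strategy of (c1) from R;
  if the set of reachable hypotheses is in X then return;
  let (U, R) be the pair of Z obtained;  g := 1;
  while g < v do
    using (c2), play from (U, R, R) until some outcome
      (U, V, R) is valid at unit g;
    if (o1) holds then return
    else if (o2) holds then
      account(U, R) := account(U, R) + g;
      if account(U, R) >= v then return else goto round
    else
      U := the set U' of (o3);  g := 2g
  end;
  return.
```

The step that uses (c2) calls strategies of the refined game at level $g$. The environment may end a round at any unit $g$ it chooses. The round has then lasted $O(g)$ moves and earns a deposit of $g$. The agent runs the procedure at most once for each iteration of $Linear$, from the last iteration to the first.

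## 6 Related work

Baral, McIlraith and Son (2000) formulate diagnostic and repair plans with sensing actions. Balduccini and Gelfond (2003) obtain a simpler account by leaving knowledge-producing actions out. They also introduce diagnostic modules that bound the number of unobserved actions. We apply such a bound to the period of testing and repair itself.

Fault-tolerant planning (Jensen, Veloso and Bryant 2004; Domshlak 2013) and resilient synthesis (Huang et al. 2012; Neider, Weinert and Zimmermann 2017) also bound the number of faults. In those models the state is observed. Under partial observation the agent must compare explanations with different numbers of faults, and these numbers grow with $k$.

Cost vectors go back to Berlekamp's (1964) work on coding with feedback. The literature on searching with lies determines the tolerable rates for particular games (Spencer and Winkler 1992; Pelc 2002). Theorems 1 and 2 concern the existence of a positive rate in an arbitrary finite domain.

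Our matrices define min-plus, or distance, automata. The first half of Example 1 is a version of Simon's (1990) automaton with square-root growth. Colcombet and Daviaud (2013) compare distance automata approximately and up to constant factors. For max-plus automata, Colcombet, Daviaud and Zuleger (2014) compute growth exponents, and Daviaud, Purser and Tcheng (2025) decide comparison up to constant factors. These results quantify over words, whereas our words are built by two opposing players.

Games with regular cost functions do have two players (Colcombet and Löding 2010; Bojańczyk 2015). They decide boundedness, however, and do not separate $k$ from $k^2$. Mean-payoff games with imperfect information measure rates, and their threshold problem is undecidable (Degorre et al. 2010). We know of no earlier decision procedure or gap theorem for the problem studied here.

Several ingredients are standard. Monotone nonexpansive value functions are a familiar tool for mean-payoff games. Our lower bounds use the technique of hiding one tape cell from the agent (Reif 1984; Rintanen 2004). Theorem 3 extends Littman's (1996) polynomial-space bound for deterministic partially observable systems by a halving argument.

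## 7 Conclusions and further work

For a finite domain it is decidable whether testing and repair can withstand a constant rate of unobserved exogenous actions. When they can, a finite certificate yields plans of linear length. When they cannot, the length exceeds linear by a power of $k$.

Three problems remain open here.

- We do not determine the growth of $L(k)$ in the second case of Theorem 1.
- We do not compute the best rate in the first case. The bound $B$ is very large.
- We have not implemented the procedure. It would be useful to know for which $\mathcal{AL}$ descriptions small certificates exist and can be found by an answer set solver.

## 8 Proofs of the theorems

### 8.1 Proof of Theorem 4

We use induction on $r$. If there is no split triple, then $Attr(Y)=Y$ and the refined game is never used. This covers $r=0$. Otherwise, by Lemma 1, the theorem holds for $\mathcal G'$ with constants $B'$ and $D'$. In particular, the recursive calls compute $Attr$ correctly.

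Let $X^*$ be the target returned by $Linear(\mathcal G,X)$. Step 1 constructs linear strategies from the members of $X^*$. Step 2 shows that the hypothesis of (b) implies $S\in X^*$. Step 3 draws the conclusions.

#### Step 1

**Lemma 2.** Suppose that $\tau\in Attr(Y)$ is valid at unit $g$ for the current cost vector $y$. Within $NB'g$ moves the agent can make some triple of $Y$ valid at unit $g$.

*Proof.* It suffices to pass from $\tau=(U,V,R)\in Y_{i+1}\setminus Y_i$ to a valid triple of $Y_i$ within $B'g$ moves. Follow a strategy of $\mathcal G'$ that forces $\widehat{Y_i}$ from $(\tau,V)$ at level $g$ within $B'g$ moves. Stop early if a triple that is not split is reached. Let $w$ be the resulting play. The triple $\tau w$ is valid at unit $g$ for $yw$.

If $\tau w$ is not split, the play in $\mathcal G'$ can never leave it. The strategy succeeds, so $\tau w\in Y_i$.

Suppose that $\tau w$ is split. Let $S$ be the set of hypotheses whose cost in $\mathcal G'$ is below $g$, so that $(\tau w,S)\in\widehat{Y_i}$. Consider a path of $\mathcal G$ along $w$. Its total cost includes the value of $y$ at its first hypothesis.

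- Suppose the total cost is below $g$. The path starts in $U$, so after each prefix $w'$ it lies in $Uw'$. It is therefore a path of $\mathcal G'$, and it ends in $Uw\cap S$.
- Suppose the total cost is below $2g$ and the path does not end in $Uw$. It starts in $V\setminus U$, and after each prefix $w'$ it lies in $Vw'\setminus Uw'$. Again it is a path of $\mathcal G'$. Its first hypothesis costs at least $g$, so its moves cost less than $g$, and it ends in $S$.

Hence $(Uw\cap S,\ Uw\cup S,\ Rw)$ is valid at unit $g$. Enlarging the first two sets preserves validity. So the triple of $Y_i$ supplied by the definition of $\widehat{Y_i}$ is valid too. ∎

**Lemma 3.** If $(\mathcal M,\mathcal Z)$ is a certificate for $X$ and $R\in\mathcal M$, then $Run(R,v)$ forces $X$ from $R$ at level $v$ within $4N^2B'v$ moves.

*Proof.* Let $x$ denote costs measured from the start of $Run$, and $y$ costs measured from the start of the current round. Then $x\ge y$.

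Whenever the loop condition is tested, $(U,R)\in\mathcal Z$ and $(U,R,R)$ is valid at unit $g$ for $y$. For $g=1$ this follows from (c1). Lemma 2 and (c2) then provide a valid outcome. In case (o3) we have $y\ge2g$ outside $U'$, so $(U',R,R)$ is valid at unit $2g$.

We check that $[x<v]\in X$ at each return. This is clear when the set of reachable hypotheses is in $X$, and in case (o1). If $g\ge v$, then $[x<v]\subseteq U\in X$.

For the remaining case, define the *floor* of a color as the least value of $x$ on hypotheses of that color, or $\infty$ if there are none. Paths keep their color, so floors never decrease. Suppose a round ends in (o2) with sets $U,R$ and unit $g$. A color that occurs in $R\setminus U$ does not occur in $U$. Thus $y\ge g$ on all hypotheses of that color, and its floor rose by at least $g$ during the round. When the account of $(U,R)$ reaches $v$, all these floors are at least $v$. Again $[x<v]\subseteq U\in X$.

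A round whose last phase has unit $g$ takes at most
$$N+NB'(1+2+\dots+g)\le2NB'g$$
moves. There are at most $N$ accounts, so the rounds before the last deposit less than $Nv$ in total. The last round takes at most $2NB'v$ moves. The total is at most $2NB'(N+1)v\le4N^2B'v$. ∎

Strategies at the same level compose, because
$$[0_Sww'<v]\subseteq[0_{S'}w'<v]\qquad\text{whenever }[0_Sw<v]\subseteq S' .$$
The target grows at most $N$ times during $Linear$. Hence from every member of $X^*$ the agent forces the original target at level $v$ within $4N^3B'v=Bv$ moves.

#### Step 2

In this step we write $X$ for $X^*$. Thus every certificate $(\mathcal M,\mathcal Z)$ for $X$ has $\mathcal M\subseteq X$.

Suppose that $S_0\notin X$, and that the agent forces $X$ from $S_0$ at level $u\ge K^D$ within $Ku$ moves. We obtain a contradiction by constructing a certificate in which $\mathcal M$ is nonempty and disjoint from $X$.

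**A value function.** Charge the agent $c=1/(2K)$ for each move. When it stops at a cost vector $x$, pay it
$$\pi(x)=\sup\bigl(\{0\}\cup\{v\in(0,u]:[x<v]\in X\}\bigr).$$
Define $\Phi_0=\pi$ and
$$\Phi_{j+1}(x)=\max\Bigl(\pi(x),\ \max_a\ \min_{e\text{ a move of }a}\Phi_j(xe)-c\Bigr).$$
These functions increase with $j$ and are bounded by $u$. Their limit $\Phi$ satisfies the same equation with $\Phi$ on both sides.

For vectors at one position and $\theta\ge0$,
$$x\le y+\theta\quad\Longrightarrow\quad\Phi(x)\le\Phi(y)+\theta. \tag{1}$$
Indeed, this holds for $\pi$ because $X$ is closed under subsets. It passes to each $\Phi_j$ because $x\le y+\theta$ implies $xe\le ye+\theta$.

The assumed strategy gives $\Phi(0_{S_0})\ge u-cKu=u/2$. Put
$$h=\max\{\Phi(0_S):S\notin X\}\ \ge\ u/2,$$
where $S$ ranges over situations at all positions. Since $x\le0_{[x<\theta]}+\theta$, inequality (1) gives
$$\Phi(x)>h+\theta\quad\Longrightarrow\quad[x<\theta]\in X. \tag{2}$$

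**The set $\mathcal M$.** Let $\Lambda=K^{6N+21}$. There are at most $N$ numbers $h-\Phi(0_R)$ with $R\notin X$. Hence there is $d=K^{10D'}\Lambda^i$, with $0\le i\le N$, such that none of these numbers lies in $(d,\Lambda d]$. The choice of $D$ ensures that $\Lambda d\le u/4$. Define
$$\mathcal M=\{R\notin X:\Phi(0_R)\ge h-d\}.$$
This set is nonempty. It contains every $R\notin X$ with $\Phi(0_R)\ge h-\Lambda d$.

For $0\le j\le N+1$, put
$$\varepsilon_j=(32K)^jd,\qquad\theta_j=256K^2\varepsilon_j,\qquad t_j=8K\theta_j .$$
Then $ct_j=4\theta_j$ and $\theta_{j+1}=4t_j$. Since $K\ge2$, we have $t_{N+1}\le K^{6N+20}d$, and therefore
$$d+t_{N+1}\le\Lambda d<u/2. \tag{3}$$

**Greedy plays.** A *greedy play* starts with $x_0=0_R$ for some $R\in\mathcal M$. At each time $t$ the agent chooses an action that maximizes $\min_e\Phi(x_te)$. Write $R_t=[x_t<\infty]$. The play is not continued after $R_t\in X$, or after time $t_{N+1}$.

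Every greedy play satisfies
$$\Phi(x_t)\ge h-d+ct. \tag{4}$$
This holds at $t=0$. Suppose it holds at $t$, and that $R_t\notin X$. The finite entries of $x_t$ are at most $t$, so $\pi(x_t)\le t$. By (3), $\Phi(x_t)\ge u/2-d>t$. Thus stopping does not attain the maximum in the equation for $\Phi$, and the greedy action increases $\Phi$ by at least $c$. This proves (4).

Since $x_t\le0_{R_t}+t$, statements (1), (3) and (4) give $\Phi(0_{R_t})\ge h-\Lambda d$. Therefore
$$R_t\in X\cup\mathcal M. \tag{5}$$
Since $d<\theta_j$, statements (2) and (4) give
$$[x_t<3\theta_j]\in X\qquad\text{for }t\ge t_j. \tag{6}$$

**The set $\mathcal Z$.** Let $\mathcal Z_j$ consist of the pairs $([x_{t_j}<\theta_j],R_{t_j})$, taken over all greedy plays of length $t_j$. Their first components lie in $X$ by (6). There are at most $N$ pairs altogether, so for some $j^*\le N$,
$$\mathcal Z_{j^*+1}\subseteq\mathcal Z:=\mathcal Z_0\cup\dots\cup\mathcal Z_{j^*}.$$

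Condition (c1) holds: the agent plays greedily until $R_t\in X$ or $t=t_0$.

**Verification of (c2).** Fix $j\le j^*$, and write $\varepsilon=\varepsilon_j$ and $\theta=\theta_j$. Divide the time from $t_j$ to $t_{j+1}$ into
$$\ell=8K(32K-1)$$
slices of $\theta$ moves each. Note that $\ell\varepsilon<\theta$. For $0\le i\le\ell$, put
$$a_i=\theta+i\varepsilon,\qquad b_i=2t_j+i\varepsilon .$$
Then $a_i+\theta<3\theta<b_i$.

For a greedy play of length $t=t_j+i\theta$, call
$$([x_t<a_i],\ [x_t<b_i],\ R_t)$$
an *$i$-triple*. We show by downward induction on $i$ that every $i$-triple belongs to $Y=Attr(Out)$.

Since $b_\ell\le4t_j=\theta_{j+1}$ and $\mathcal Z_{j+1}\subseteq\mathcal Z$, every $\ell$-triple satisfies (o3).

Now let $i<\ell$. Let $\tau=(U,V,R)$ be the $i$-triple of a greedy play with current cost vector $x$. Continue greedily by a play $w$. Stop as soon as $Rw\in X$, or $\tau w$ is not split, or $|w|=\theta$. Each move costs at most one on any path, so throughout this continuation
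$$Uw\subseteq[xw<a_i+\theta]\subseteq[xw<3\theta]. \tag{7}$$
Thus $Uw\in X$ by (6). Together with (5), this shows that $\tau w\in Out$ if we stop for one of the first two reasons. If this happens with $w$ empty, then $\tau\in Y$ and we are done.

Otherwise $\tau$ is split, and the continuation is a strategy in $\mathcal G'$ from $(\tau,V)$. When it stops, let $S$ be the set of hypotheses whose cost in $\mathcal G'$ is below $\varepsilon$. We claim that $(\tau w,S)\in\widehat Y$.

If $\tau w\in Out$, the triple $\tau w$ itself shows this. In the remaining case, $|w|=\theta$ and $\tau w$ is split. We then have three bounds.

- A member of $Uw\cap S$ is reached from $U$ at cost below $\varepsilon$. It lies in $[xw<a_{i+1}]$.
- A member of $S$ is reached from $V$ at cost below $\varepsilon$. It lies in $[xw<b_{i+1}]$.
- A member of $Uw$ lies in $[xw<b_{i+1}]$, by (7).

So the $(i+1)$-triple of the extended play has the inclusions required by the definition of $\widehat Y$. That triple belongs to $Y$ by the downward induction, which proves the claim.

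The agent therefore forces $\widehat Y$ from $(\tau,V)$ in $\mathcal G'$ at level $\varepsilon$ within $256K^2\varepsilon$ moves. Moreover,
$$\varepsilon\ge d\ge K^{10D'}\ge(256K^2)^{D'} .$$
Part (b) for $\mathcal G'$ gives $(\tau,V)\in Lin(\mathcal G',\widehat Y)$. Since $Y$ is a fixed point of the iteration that defines $Attr$, we conclude that $\tau\in Y$.

Finally, $a_0=\theta_j$ and $b_0>t_j$. The $0$-triples are thus exactly the triples $(U,R,R)$ with $(U,R)\in\mathcal Z_j$. This proves (c2).

Hence $(\mathcal M,\mathcal Z)$ is a certificate for $X$ with $\mathcal M\not\subseteq X$, which is the required contradiction.

#### Step 3

Return to the original target $X$. Step 1 gives $X^*\subseteq Lin(\mathcal G,X)$, with the constant $B$. Forcing $X$ also forces $X^*$, so by Step 2 every situation that satisfies the hypothesis of (b) belongs to $X^*$.

Every member of $Lin(\mathcal G,X)$ satisfies that hypothesis: take an integer $K\ge\max(2,b)$ and $u=K^D$. Therefore $X^*=Lin(\mathcal G,X)$, and (a), (b) and (c) follow. ∎

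### 8.2 Proof of Theorem 1

Given a task, build a cost game with one position. Its hypotheses are the $m$ states and an extra element $\bot$, all of one color. Its actions are the members of $\mathcal A$. An action $a$ has a move $(a,o)$ for each observation $o$ exhibited by some state, and one further move $(a,\bot)$.

If $\sigma'$ exhibits $o$, the entry of $M_{(a,o)}$ at $(\sigma,\sigma')$ is $0$ when $\langle\sigma,a,\sigma'\rangle$ is an arc. It is $1$ when $\sigma'$ can be reached from $\sigma$ under $a$ only by a disturbed step. The matrix $M_{(a,\bot)}$ has entry $0$ at $(\bot,\bot)$, and at $(\sigma,\bot)$ whenever $a$ is not executable in $\sigma$. All other entries are $\infty$. Let $X$ consist of the subsets of the goals.

After a play $w$, the value of $0_Iw$ at a state is the least number of disturbed steps on a trajectory that matches $w$ and ends in that state. We claim that $L(k)\le t$ if and only if the agent forces $X$ from $I$ at level $k+1$ within $t$ moves.

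Given a $k$-tolerant plan, follow it until it gives a verdict or $[0_Iw<k+1]$ is empty. A move $(a,\bot)$ empties this set, because $a$ is executable in each of its states. At a verdict $i$, the set is contained in $G_i$.

Conversely, a forcing strategy never chooses an action that is inexecutable in a state of cost at most $k$. If it did, the environment could keep $\bot$ at cost at most $k$ forever. When the strategy stops, all states of cost at most $k$ lie in one goal, which gives a correct verdict. This proves the claim.

Apply Theorem 4 with $n=1$, $\mu=m+1$ and $r=m$. The recurrences have $m+1$ levels, and at each level $N\le4^{(m+1)^2}$. Hence $B=2^{O(m^3)}$ and $D=2^{O(m^2)}$.

If $I\in Lin(\mathcal G,X)$, part (a) gives case 1. Otherwise let $k\ge2^D$, and apply part (b) with $u=k+1$ and $K=\lfloor u^{1/D}\rfloor\ge2$. It gives
$$L(k)>Ku\ge\tfrac12k^{1+1/D}.$$
The two cases are incompatible for large $k$. ∎

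### 8.3 Proof of Theorem 2

**Upper bounds.** A call of $Linear$ computes $O(N)$ greatest certificates. Each takes $O(N)$ passes of deletion, and each pass computes $Attr(Out)$ with $O(N)$ recursive calls. The remaining work is polynomial in $N$ and in the size of the game.

For the game of Section 8.2, the recursion has at most $m+1$ levels and $N\le4^{(m+1)^2}$ throughout. The running time is therefore $2^{O(m^3)}$ times a polynomial in the size of the task. An $\mathcal{AL}$ description is first expanded into its diagram, which costs one more exponential.

**Lower bounds.** Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME (Chandra, Kozen and Stockmeyer 1981). Take an alternating machine that uses $s$ cells, with its input built into its control. We may assume that it starts in an existential state on a blank tape, has two choices at each step, and halts on every branch within some number $t^*$ of steps.

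A state of the domain consists of:

- the machine's control state $p$, its head position $h$ (modulo $s$), and a bit $z$, all observable;
- a cell number $i$ and a symbol $\gamma$, both hidden.

The initial states have the initial control state and head position, $z=0$, a blank $\gamma$, and any $i$. The only goal is that $p$ is accepting.

An action $(\gamma',b)$ asserts that the scanned symbol is $\gamma'$ and proposes the choice $b$. It is inexecutable if $p$ is halting, or if $h=i$ and $\gamma\ne\gamma'$. Otherwise it performs the machine's transition on $\gamma'$. It uses choice $b$ if $p$ is existential and choice $z$ if $p$ is universal, and it updates $\gamma$ if $h=i$. The only exogenous action flips $z$ in the resulting state. This diagram is deterministic, and its observations do not depend on $i$.

If the machine accepts, the agent makes true assertions and follows an accepting strategy. Then $L(k)\le t^*$ for all $k$.

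If the machine rejects, the environment uses $z$ to keep the computation in rejecting configurations. This needs at most $t^*$ disturbances. An agent that makes only true assertions never reaches the goal. An agent that makes a false assertion fails too: its first one, about cell $h$, is inexecutable on the trajectory with $i=h$. Thus $L(t^*)=\infty$.

For polynomial $s$, the diagram has polynomial size. For exponential $s$, encode the state in binary. Executability and the next state are then computed by Boolean circuits of polynomial size. Give each gate a hidden fluent, with static causal laws listing its truth table. Dynamic causal laws copy the circuit outputs to the state fluents, and two more laws describe the flip of $z$. An executability condition for each action reads the corresponding output. The static laws are acyclic and determine every gate from the state fluents, so this is a deterministic $\mathcal{AL}$ description of polynomial size. ∎

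### 8.4 Proof of Theorem 3

A *belief* assigns to each state its least number of disturbances, with values above $k$ replaced by $\infty$. Its support is the set of states with a finite value. We discard beliefs with empty support.

A $k$-tolerant plan exists exactly when there is a finite tree of beliefs of the following kind. The root is $0_I$. Each leaf has its support inside a goal. Each inner node has an action that is executable throughout its support, and one child for each possible observation.

For a belief, let $j$ be its least value and $\nu$ the number of states with that value. Define its *rank* as
$$(k-j)(\lfloor\log_2m\rfloor+1)+\lfloor\log_2\nu\rfloor .$$
A state of value $j$ in a child is an undisturbed successor of a state of value $j$ in the parent. By determinism, the children together have at most $\nu$ such states. So at most one child has more than $\nu/2$ of them. That child has rank no larger than its parent's, and every other child has strictly smaller rank.

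A nondeterministic algorithm can therefore verify the tree as follows. It guesses an action and checks the children of smaller rank by recursive calls. It then continues with the remaining child, if there is one, in the same memory. The recursion has depth $O((k+1)\log(2m))$, and each level stores a belief, an action and an observation. By Savitch's theorem the problem is solvable in space polynomial in $k$ and the size of the explicit task. This gives both upper bounds.

For the lower bounds, apply the construction of Section 8.3 to a deterministic machine, with no exogenous action and $O=\emptyset$. The agent can compute the run without observing anything. So a plan exists exactly when the machine accepts. ∎
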